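# Polynomial-Time Coherent Direction-of-Arrival Estimation in Random Multipath: Nearly $N^{7/4}$ Paths and a Matching Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In direction-of-arrival (DOA) estimation under multipath, the coherence structure generically lowers the deterministic Cramér–Rao bound (CRB), while rank information does not. We ask when this gain can be realized if the coherent groups are unknown and computation is limited. We study an $N$-sensor uniform linear array and $D$ independent Gaussian sources with powers uniform on $[1,1+\zeta]$, $0\le\zeta\le1$. Each source has a Poisson number, with mean $P$, of Rayleigh-faded paths at uniformly distributed frequencies. For $P,D\le N^{1-\delta}$ and $PD\ge2N$, the answer is governed by $m=\min\{D,D^2/(\zeta^2N)\}$. If $Pm\le N^{3/2-\delta}$, a polynomial-time estimator groups the paths, and its error on a typical path is asymptotically normal with variance equal to the coherent CRB. This assumes at least $N$ snapshots and a signal-to-noise ratio (SNR) of at least 0 dB, both polynomially bounded. If $Pm\ge N^{3/2+\delta}$, no polynomial of degree at most $N^{\delta/40}$ can test whether a fixed number of given directions are paths of one source, at any SNR and with any number of snapshots. In this sense, the number of tractable paths has exponent $3/2$ for equal powers, and a 3 dB power spread raises the largest exponent to $7/4$.

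## I. Introduction

Direction-of-arrival (DOA) estimation seeks the directions of the waves reaching a sensor array, and its accuracy is usually judged against the Cramér–Rao bound (CRB) [2]. Under multipath, $D$ sources produce $K$ paths, and the paths of one source are coherent. An estimator may ignore this fact, use only the resulting low rank, or use the full coherence structure. Following Zheng and Yang [1], we call the three deterministic bounds CRB-G, CRB-LR and CRB-C. They proved that CRB-G equals CRB-LR and that CRB-C is generically smaller. Related earlier results appear in [3], [4].

CRB-C presumes that the source of each path is known, and it takes no account of computation. It therefore remains to decide when the gain can be realized. The question matters most when $K$ exceeds the number $N$ of sensors. There CRB-G and CRB-LR are infinite, and spatial smoothing [5], [6] does not apply. Temporal cumulants can handle $K>N$ [7], but they vanish for Gaussian waveforms.

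Angular sparsity offers another route, which has been used for blind detection in massive MIMO [8]. With $P$ paths per source on a grid, the problem becomes dictionary learning with $N$ samples, dimension $D$ and density $P/N$. The method of [9] needs density $O(D^{-1/2})$. The independent component analysis (ICA) method of [10] needs $N\gtrsim D^2$. For one sparse vector in a Gaussian subspace, Mao and Wein [11] locate the low-degree threshold at $PD\approx N^{3/2}$. None of these conditions allows more than order $N^{3/2}$ paths, and none addresses off-grid frequencies or the CRB.

We show that unequal source powers change the exponent. To see why, let the powers be spread over an interval of length $\zeta$. A power window of width $t$ contains about $Dt/\zeta$ sources, whose normalized Gram matrix fluctuates by about $\sqrt{Dt/(\zeta N)}$. The covariance spectrum can isolate the window when this is less than $t$. Only about $m=\min\{D,D^2/(\zeta^2N)\}$ sources then have to be unmixed at a time. For the random scene of Section II-A, our contributions are the following.

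- We give a polynomial-time estimator that attains CRB-C, in distribution for a typical path, when $Pm\le N^{3/2-\delta}$. It assumes $P,D\le N^{1-\delta}$, $PD\ge2N$, at least $N$ snapshots and an SNR of at least 0 dB, the last two polynomially bounded.
- We prove a low-degree lower bound when $Pm\ge N^{3/2+\delta}$ and $P,D\le N$. Such bounds are standard evidence of computational hardness [16], although they do not exclude all algorithms.
- We deduce that the largest tractable number of paths, in this sense, is $N^{7/4+o(1)}$. By contrast, CRB-C stays at its single-path value for all $P,D=o(N)$, provided that snapshots far outnumber sources.

**Table I. Comparison with related work.**

| Work | Setting | Paths covered | Result |
|---|---|---|---|
| [1] | Known groups | $K<N$ | CRB-G = CRB-LR > CRB-C generically |
| [7] | Non-Gaussian waveforms | $K>N$ allowed | Cumulant estimator |
| [9]–[11] | On-grid analogues | $K\lesssim N^{3/2}$ | Recovery; low-degree bounds in [10], [11] |
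| This paper | Random off-grid scene, Gaussian waveforms | Up to $N^{7/4-\delta}$ | CRB-C attained; matching low-degree bound |

Several ingredients have precedents. Separating users by power through eigenspaces is the idea of [12], and [13] studies the sample complexity of ICA with several environments. Cumulant matrices come from [14]; see [15] for related spectral methods. Our lower bound compares two planted models, in the spirit of [17].

Section II gives the model and the tools. Section III states and proves the main results, and Section IV concludes. The lemmas are proved in the appendices.

Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf e_d$ is a canonical basis vector. The diagonal of $\mathbf M$ is $\operatorname{diag}\mathbf M$ as a vector and $\operatorname{Diag}\mathbf M$ as a matrix. Frequencies lie on the circle $\mathbb T=\mathbb R/\mathbb Z$. All limits are as $N\to\infty$. Implied constants may depend on the fixed parameters $\delta,\beta,s$ introduced below.

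## II. Signal Model and Preparations

### A. Signal Model

With $\mathbf a(f)=[1,e^{i2\pi f},\dots,e^{i2\pi(N-1)f}]^T$, the $L$ snapshots are

$$\mathbf Y=\sum_{d=1}^D\mathbf h_d\mathbf c_d^T+\mathbf E=\mathbf H\mathbf C+\mathbf E,\qquad \mathbf h_d=\sum_{p=1}^{P_d}\rho_{dp}\,\mathbf a(f_{dp}).\tag{1}$$

This is the coherence model of [1], with $K=\sum_dP_d$. We generate its parameters by the following independent draws.

- $P_d$ is Poisson with mean $P$, $f_{dp}$ is uniform on $\mathbb T$, and $\rho_{dp}\sim\mathcal{CN}(0,1)$.
- The power $\gamma_d$ is uniform on $[1,1+\zeta]$, where $0\le\zeta\le1$. Given $\gamma_d$, we draw $\mathbf c_d\sim\mathcal{CN}(\mathbf 0,\gamma_d\mathbf I_L)$.
- The entries of $\mathbf E$ are $\mathcal{CN}(0,\sigma)$.

The parameters $P,D,L,\zeta,\sigma$ may depend on $N$. Let $\boldsymbol\Gamma$ be the diagonal matrix of powers, and define

$$\mathrm{SNR}=\frac{PD}{\sigma},\qquad m=\min\Big\{D,\frac{D^2}{\zeta^2N}\Big\},\tag{2}$$

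with $m=D$ if $\zeta=0$. By symmetry, path $(1,1)$ represents a typical path. It exists with probability tending to one when $P\to\infty$.

### B. The Three CRBs

For a realized scene, the deterministic CRB of $f_{11}$ is

$$\frac{\sigma}{2}\operatorname{dist}^{-2}\big(\rho_{11}\mathbf a'(f_{11})\mathbf c_1^T,\ \mathcal T\big).\tag{3}$$

Here the distance is in Frobenius norm, and $\mathcal T$ is the real span of the derivatives of the mean with respect to all other parameters of the chosen model. This is the usual Schur complement formula, and it remains meaningful for singular Fisher information. If only $f_{11}$ and $\rho_{11}$ are unknown, it gives the single-path bound

$$\mathrm{CRB}_0=\frac{3\sigma}{2\pi^2|\rho_{11}|^2\|\mathbf c_1\|^2N(N^2-1)}.\tag{4}$$

**Proposition 1.** *If $K\ge N$, then CRB-G and CRB-LR are almost surely infinite. If $P\to\infty$, $P+D=o(N)$ and $D=o(L)$, then $\text{CRB-C}/\mathrm{CRB}_0\to1$ in probability.*

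*Proof.* See Appendix A. ∎

### C. Prior Art: Probabilistic Tools

A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^\epsilon Y$ w.o.p. for every $\epsilon>0$. Such bounds survive polynomially many unions.

*Bernstein's inequality* [18]. Let $\mathbf Z$ be a random matrix whose dimensions, and each of whose moments, are polynomially bounded. Suppose that $\|\mathbf Z\|\prec u$ and $\|\mathbb E\mathbf Z\mathbf Z^H\|+\|\mathbb E\mathbf Z^H\mathbf Z\|\prec v^2$. After truncation, the average of $n$ independent copies satisfies, up to a negligible term,

$$\|\operatorname{avg}\mathbf Z-\mathbb E\mathbf Z\|\prec v/\sqrt n+u/n.\tag{5}$$

*The Poisson variance identity* [19, Theorem 1.1]. Let $p$ be a square-integrable function of a Poisson process with intensity $\mu$. Let $\mathsf D_y p$ be its increment when the point $y$ is added. Then

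$$\operatorname{Var}p=\sum_{t\ge1}\frac1{t!}\int|\mathbb E\,\mathsf D_{y_1}\cdots\mathsf D_{y_t}p|^2\,d\mu^{t}.\tag{6}$$

*The Weingarten formula* [20, Theorems 4.4 and 4.5]. For an $\ell\times\ell$ Haar unitary matrix $\mathbf Q$ and $j\le\ell$,

$$\mathbb E\prod_{u=1}^jQ_{\alpha_ud_u}\overline{Q_{\alpha'_ud'_u}}=\sum_{\varsigma\in S_j}\sum_{t\ge0}\sum_{\tau_1,\dots,\tau_t}\frac{(-1)^t}{\ell^{\,j+t}}\,\mathbb 1\{d'=d\circ\varsigma,\ \alpha'=\alpha\circ\varsigma\tau_1\cdots\tau_t\}.\tag{7}$$

The inner sum is over *monotone* sequences of transpositions, meaning that their larger elements are nondecreasing.

## III. Attainability of the Coherent CRB

### A. Main Results

Fix $\delta\in(0,1/4]$ and $\beta\ge1$. Put $\eta=N^{-\delta/4}$ and $\Delta=1/\lfloor N/\log^3N\rfloor$.

**Theorem 1 (Attainability).** *Suppose that*

$$P,D\le N^{1-\delta},\quad PD\ge2N,\quad N\le L\le N^\beta,\quad 1\le\mathrm{SNR}\le N^\beta,\quad Pm\le N^{3/2-\delta}.\tag{8}$$

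*Given $\mathbf Y$ and the scalars $P,D,\zeta,\sigma,\delta,\beta$, the estimator of Section III-B runs in polynomial time. With probability tending to one, it returns $D$ lists of frequencies such that, after relabeling, list $d$ has at most $P_d$ entries, each within $\Delta$ of a path of source $d$. The entry $\hat f$ of list 1 nearest to $f_{11}$ satisfies*

$$\frac{\hat f-f_{11}}{\sqrt{\text{CRB-C}}}\ \longrightarrow\ \mathcal N(0,1)\quad\text{in distribution}.\tag{9}$$

For the converse, fix an integer $s\ge1$ and take any frequencies $f_1^+,\dots,f_s^+$. Let $\mathbb E_+$ denote expectation when source 1 receives $s$ additional paths at these frequencies, with independent $\mathcal{CN}(0,1)$ fading. The symbols $\mathbb E$ and $\operatorname{Var}$ refer to the original scene.

**Theorem 2 (Low-Degree Barrier).** *Suppose that $P,D\le N$ and $Pm\ge N^{3/2+\delta}$. For every $L$, every $\sigma\ge0$, and every polynomial $p$ of degree at most $N^{\delta/40}$ in the real and imaginary parts of $\mathbf Y$,*

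$$|\mathbb E_+p-\mathbb Ep|\le O(N^{-\delta/8})\sqrt{\operatorname{Var}p}.\tag{10}$$

**Corollary 1.** *Under their other assumptions, the two theorems meet at $PD=N^{3/2}$ when $\zeta=0$ and at $PD^2=N^{5/2}$ when $\zeta=1$. For $\zeta=1$, Theorem 1 covers scenes with $PD\sim N^{7/4-\delta}$. For every $\zeta\in[0,1]$, Theorem 2 covers all $P,D\le N$ with $PD\ge N^{7/4+\delta}$.*

*Proof.* The first statement follows from (2). For the second, take $P=N^{1-\delta}$ and $D=\lfloor N^{3/4}\rfloor$. For the third, use $Pm\ge PD^2/N\ge(PD)^2/N^2$. ∎

**Remark 1.** Estimation is at least as hard as the test in Theorem 2. Let $P,D\le N^{1-\delta}$, $P\to\infty$ and $s>1/\delta$, and draw the $f_i^+$ independently and uniformly. Suppose an estimator returns $D$ lists of at most $2P$ entries. Suppose also that, with probability tending to one, a typical path lies within $\Delta$ of the list of its source. Declare the extra paths present if some list comes within $\Delta$ of every $f_i^+$. The false alarm probability is at most $D(4P\Delta)^s\to0$. The miss probability also vanishes, because shifting a Poisson count by $s$ changes its law by $O(P^{-1/2})$ in total variation.

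**Remark 2.** With unlimited computation, the test is solvable when $\sigma=0$, $L\ge D$, $P\to\infty$ and $P+D=o(N)$. This follows from a dimension count of the kind used in [22]. Suppose that $\sum_dx_d\mathbf h_d$ is a combination of at most $r=\lceil2P\rceil$ steering vectors. If the sources with $x_d\ne0$ have at most $N-r$ paths in total, Vandermonde independence forces these steering vectors to be true ones. Otherwise, given the rest of the scene, $N-r$ of the fading coefficients are a smooth function of $2D+3r<2(N-r)$ real parameters, which has probability zero. Hence the column space of $\mathbf Y$ determines all frequencies with probability tending to one.

### B. The Estimator

Let $q=1/\Delta$ and $r=\lceil\log^2N\rceil$. Define a window $\mathbf w\in\mathbb R^N$ by convolving the all-ones sequence of length $N-r(q-1)$ with $r$ copies of the length-$q$ sequence $(1/q,\dots,1/q)$. It is symmetric, its entries lie in $[0,1]$, and all but $O(N/\log N)$ of them equal one.

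Let $\mathbf u(f)$ be the entrywise product of $\mathbf w/\|\mathbf w\|$ and $\mathbf a(f)$, and let $W(f)=\mathbf u(0)^H\mathbf a(f)$. Then $\int|W|^2=1$, $|W|^2\le N$, and $|W(f)|^2\ge N/4$ for $|f|\le1/(10N)$. For $|f|\ge\Delta$, each of the $r$ short factors of $W$ has modulus at most $1/2$. Thus $W$ and its derivatives of any fixed order are negligible there.

We form the beams

$$\mathbf z(f)=\frac{\mathbf Y^T\overline{\mathbf u(f)}}{\sqrt{PL}}=\mathbf F_0\mathbf x(f)+\mathbf n_0(f),\qquad x_d(f)=\frac1{\sqrt P}\sum_p\rho_{dp}W(f_{dp}-f),\tag{11}$$

where $\mathbf F_0=\mathbf C^T/\sqrt L$, $\mathbf n_0(f)\sim\mathcal{CN}(\mathbf 0,\omega\mathbf I)$ and $\omega=\sigma/(PL)$. Set $\kappa=2P^{-1}\int|W|^4\asymp N/P$, $T=\lceil8\beta/\delta\rceil+1$, and

$$\bar m=\min\{D,\eta^2N^{3/2}/P\},\qquad b=\begin{cases}1,&\bar m=D,\\ \zeta\bar m/D,&\bar m<D.\end{cases}\tag{12}$$

Divide $\mathbb T$ into three equal arcs. For each arc $J$, take *training beams* at spacing $3\Delta$ on the half circle opposite to $J$. Split them into $2T+4$ batches of even size $n\asymp N/\log^3N$, and perform Steps 1–5.

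1. **Rank reduction.** Let $\mathbf V\in\mathbb C^{L\times D}$ contain the $D$ leading left singular vectors of the first batch. From now on, replace each beam $\mathbf z$ by $\mathbf V^H\mathbf z$. Compute $\hat{\boldsymbol\Sigma}=\operatorname{avg}\mathbf z\mathbf z^H$ on the second batch.

2. **Power selection.** For each $\lambda$ on a grid of spacing $b\eta$ in $[1,2]$, form the filtered beams $\mathbf y=\boldsymbol\Phi_\lambda\mathbf z$, where
$$\boldsymbol\Phi_\lambda=b\,\big(\hat{\boldsymbol\Sigma}-(\lambda+ib)\mathbf I\big)^{-1}\hat{\boldsymbol\Sigma}^{-1/2}.$$

3. **Cumulant iteration.** For each $\lambda$ and each $\mathbf y$ in the third batch, start from $\mathbf M_0=\mathbf y\mathbf y^H/\kappa$. For $k=0,\dots,T-1$, split a new batch into pairs $(\mathbf y,\mathbf y')$ and set
$$\mathbf M_{k+1}=\frac1{2\kappa}\operatorname{avg}\big[\operatorname{tr}(\mathbf M_k\mathbf Z)\mathbf Z-\operatorname{tr}(\mathbf M_k\mathbf Z')\mathbf Z'\big],\tag{13}$$
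where $\mathbf Z=\mathbf y\mathbf y^H-\mathbf y'\mathbf y'^H$ and $\mathbf Z'=\mathbf y\mathbf y'^H+\mathbf y'\mathbf y^H$. All starts share these $T$ batches. Apply $\boldsymbol\Phi_\lambda^H$ to the top eigenvector of $\mathbf M_T$, and scale the resulting candidate $\mathbf v$ so that $\mathbf v^H\hat{\boldsymbol\Sigma}\mathbf v=1$.

4. **Screening.** On a new batch, accept the candidates with $\operatorname{avg}|\mathbf v^H\mathbf z|^4\ge\kappa(1-\eta^{1/3})$. Keep a maximal accepted set in which distinct members satisfy $|\mathbf v^H\hat{\boldsymbol\Sigma}\mathbf v'|\le1/2$.

5. **Refinement.** For $k=0,\dots,T-1$, put $\epsilon_k=\max\{\eta^{1/7+k/2},\sqrt\omega\}$ and update on a new batch:
$$\mathbf v\leftarrow\mathbf v-\hat{\boldsymbol\Sigma}^{-1}\operatorname{avg}\Big[\mathbf z\mathbf z^H\mathbf v\;\mathbb 1\big\{|\mathbf v^H\mathbf z|\le\epsilon_k\sqrt\kappa\log^2N\big\}\Big].\tag{14}$$

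6. **Peak picking.** Match combiners $\mathbf V\mathbf v$ from different arcs when their normalized inner product exceeds $1/2$ in modulus. Each matched triple defines, arc by arc, a spectrum $|\mathbf v^H\mathbf z(f)|$ on $\mathbb T$. On a grid of spacing $N^{-\beta-2}$, repeatedly list its maximizer and delete all points within $2\Delta$ of it. Stop when the maximum is below $\sqrt\kappa/\log N$.

These steps use polynomially many arithmetic operations and eigendecompositions.

### C. Proof of Theorem 1

Conditions (8) and definition (12) imply

$$\begin{gathered}\kappa\lesssim\bar m\le D,\qquad N^{-2\beta}\le\omega\le\frac DN,\qquad \sqrt{\frac{\bar m}N}+\frac DN\le2b\eta,\\ \frac1{\sqrt\kappa}+\sqrt{\frac\kappa N}+\sqrt{\frac DN}+\frac{\bar m}{\kappa\sqrt N}\lesssim\eta^2.\end{gathered}\tag{15}$$

Only the bound involving $b$ needs comment, and only when $\bar m<D$. In that case $m=D^2/(\zeta^2N)\le\eta^2\bar m$. Hence $\sqrt{\bar m/N}=b\sqrt{m/\bar m}\le b\eta$ and $D/N=b\zeta m/\bar m\le b\eta$.

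The first lemma lets us treat the training beams as independent.

**Lemma 1.** *Fix $J$, and condition on $\boldsymbol\Gamma$ and on $\mathbf C$ with $\|\mathbf C\|^2\le3L$. There is a coupling under which, w.o.p., the training beams equal independent copies of $\mathbf F_0\mathbf x+\mathbf n_0$. Given i.i.d. variables $\nu_d\ge0$, the $x_d$ are independent $\mathcal{CN}(0,\nu_d)$. Up to negligible errors, which we suppress,*

$$\mathbb E\nu_d=1,\quad\operatorname{Var}\nu_d=\kappa/2,\quad\Pr(\nu_d\ne0)\le2P\Delta,\quad\Pr\Big(\nu_d\ge\frac N{4P}\Big)\ge1-e^{-P/(5N)},\tag{16}$$

*and $\nu_d\lesssim\kappa\log N$ w.o.p.*

*For each $d$, the contribution of the other sources and the noise to (11) can be replaced by a process of the same law that is independent of these copies and of the paths of source $d$. On $J$, the change and its first three derivatives are negligible w.o.p.*

*Proof.* See Appendix B. ∎

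The condition on $\mathbf C$ holds w.o.p. The scalar Bernstein inequality gives, for fixed $\mathbf t$,

$$\sum_dt_d(\nu_d-1)\prec\sqrt\kappa\|\mathbf t\|+\kappa\|\mathbf t\|_\infty,\qquad\sum_d|t_d|(\nu_d+1)\prec\|\mathbf t\|_1+\kappa\|\mathbf t\|_\infty.\tag{17}$$

Let $\tilde{\mathbf x}=\mathbf x+\mathbf n$, where $\mathbf n$ is an independent circular Gaussian vector with covariance at most $\mathbf I$. Conditional Gaussianity then gives

$$\sum_d|t_d||\tilde x_d|^2\prec\|\mathbf t\|_1+\kappa\|\mathbf t\|_\infty,\qquad|\mathbf t^H\tilde{\mathbf x}|^2\prec\kappa\|\mathbf t\|^2.\tag{18}$$

After Step 1, a beam has the form $\mathbf z=\mathbf F\tilde{\mathbf x}$, where $\mathbf F=\mathbf V^H\mathbf F_0$ and $\mathbf n$ has covariance $\omega(\mathbf F^H\mathbf F)^{-1}$. Write $\hat{\boldsymbol\Sigma}=\mathbf F\hat{\mathbf S}\mathbf F^H$. The next lemma shows that $\mathbf F$ is well conditioned and that Step 2 reduces the effective dimension from $D$ to $\bar m$.

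**Lemma 2.** *We have $\|\mathbf V\mathbf F-\mathbf F_0\|+\|\mathbf F^H\mathbf F-\boldsymbol\Gamma\|+\|\hat{\mathbf S}-\mathbf I\|\prec\eta$. For each $\lambda$, let $\boldsymbol\Omega$ be diagonal with entries $\Omega_d=b/|\gamma_d-\lambda-ib|\le1$. Then $\operatorname{tr}\boldsymbol\Omega\prec\bar m$, and*

$$\boldsymbol\Phi_\lambda\mathbf F=\mathbf B\boldsymbol\Omega^{1/2}\quad\text{with}\quad\|\mathbf B^H\mathbf B-\boldsymbol\Omega\|\prec\eta.$$

*Proof.* See Appendix C. ∎

We describe a combiner $\mathbf v$ by its gain vector $\mathbf g=\mathbf F^H\mathbf v$, so that $\mathbf v^H\mathbf z=\mathbf g^H\tilde{\mathbf x}$. Each batch is analyzed conditionally on the earlier ones.

**Lemma 3.** *For every $d$, some candidate of Step 3 has a gain within $O_\prec(\eta^{1/2})$ of a unimodular multiple of $\mathbf e_d$.*

*Proof.* See Appendix D. ∎

**Lemma 4.** *Let $\mathbf g=\alpha\mathbf e_d+\boldsymbol\xi$, with $|\alpha|\le2$, $\xi_d=0$ and $\|\boldsymbol\xi\|\le\epsilon_k$. After update (14), the gain has the same form with $|\alpha'-\alpha|\prec\epsilon_k$ and $\|\boldsymbol\xi'\|\prec\eta\epsilon_k$.*

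*Proof.* See Appendix E. ∎

*Screening and refinement.* Every candidate satisfies $\|\mathbf g\|^2=1+O_\prec(\eta)$, and $\mathbb E|\mathbf g^H\tilde{\mathbf x}|^4=\kappa\|\mathbf g\|_4^4+O(1)$. By (18), we may apply (5) with $u=\kappa^2$ and $v^2=\kappa^3$. The screening statistic is therefore $\kappa(\|\mathbf g\|_4^4+O_\prec(\eta))$.

The candidates of Lemma 3 are thus accepted. Since $\|\mathbf g\|_4^4\le\|\mathbf g\|_\infty^2\|\mathbf g\|^2$, every accepted gain is within $O(\eta^{1/6})$ of a unimodular multiple of some $\mathbf e_d$. Hence exactly one candidate per source survives, w.o.p.

We have $\epsilon_{k+1}\ge\eta^{1/2}\epsilon_k$ and $\epsilon_{T-1}=\sqrt\omega$. Repeated use of Lemma 4 gives final gains

$$\mathbf g=\alpha\mathbf e_d+\boldsymbol\xi,\qquad|\alpha|=1+o(1),\quad\xi_d=0,\quad\|\boldsymbol\xi\|\prec\eta\sqrt\omega.\tag{19}$$

By Lemma 2, $\mathbf V\mathbf v=\alpha\gamma_d^{-1}\mathbf F_0\mathbf e_d+o(1)$. The columns of $\mathbf F_0$ are asymptotically orthogonal, so the matching in Step 6 is correct.

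*The lists.* Consider a grid point farther than $\Delta$ from all paths of source $d$. By Lemma 1, (18) and (19), spectrum $d$ is $O_\prec(\sqrt\omega+\eta\sqrt{\kappa\omega})$ there, which is below the threshold. Every listed point is therefore within $\Delta$ of a path of source $d$. Listed points are more than $2\Delta$ apart, so there are at most $P_d$ of them.

*The error law.* With probability tending to one, $|\rho_{11}|^2\ge1/\log N$, and $f_{11}$ is more than $5\Delta$ from the ends of its arc and from the other paths of source 1. Then $\hat f$ is the grid maximizer over $|f-f_{11}|\le\Delta$. Condition on $\mathbf C$, the training copies and the paths of source 1.

Put $t_j=j-(N-1)/2$ for $0\le j<N$. On this interval, multiply the combiner output by $e^{i\pi(N-1)f}/\bar\alpha$. Up to negligible terms, it becomes

$$A\,W_0(f-f_{11})+n_1(f)+n_2(f),\qquad W_0(x)=\sum_j\frac{w_j}{\|\mathbf w\|}\cos(2\pi t_jx),$$

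where $|A|^2=|\rho_{11}|^2/P$. The term $n_1$ is the windowed transform of white Gaussian noise of variance

$$\omega_1=\omega[(\mathbf F^H\mathbf F)^{-1}]_{11}=(1+o(1))\,\frac{\sigma}{P\|\mathbf c_1\|^2},$$

and $n_2$ is the term due to $\boldsymbol\xi$. The $j$th derivatives of $n_1$ and $n_2$ have mean squares $O(N^{2j}\omega)$ and $O(N^{2j}\|\boldsymbol\xi\|^2)$, respectively.

On an interval $I$, we have $\sup_I|g|^2\le|I|^{-1}\int_I|g|^2+2\int_I|gg'|$. For $j\le2$, this shows that $n_2^{(j)}=o_P(N^j\sqrt\omega)$ and $n_1=o_P(1)$ uniformly within $\Delta$ of $f_{11}$. It also shows that $n_1^{(j)}=O_P(N^j\sqrt\omega)$ uniformly within $1/N$ of $f_{11}$.

The function $W_0/\sqrt N$ is uniformly within $o(1)$ of the normalized Dirichlet kernel, and $|A|\sqrt N\to\infty$. Thus $\hat f-f_{11}=o_P(1/N)$. The squared spectrum has a stationary point $f_{11}+x$ within one grid spacing of $\hat f$. Its stationarity equation reads

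$$(1+o_P(1))\,W_0''(0)\,x=-\Re\frac{n_1'(f_{11})}A+o_P\Big(\frac{N\sqrt\omega}{|A|}\Big).$$

Here $W_0''(0)\sim-\pi^2N^{5/2}/3$, and $n_1'(f_{11})$ is circular Gaussian with variance $(1+o(1))\pi^2N^2\omega_1/3$. So $x$ is asymptotically normal with variance

$$\frac{3\omega_1}{2\pi^2|A|^2N^3}\sim\mathrm{CRB}_0.$$

The grid spacing is $o_P(\sqrt{\mathrm{CRB}_0})$ by (15). Proposition 1 now gives (9). ∎

### D. Proof of Theorem 2

Let $k=N^{\delta/40}$. The assumptions imply $P\ge\sqrt N$ and $\eta^2m\ge\sqrt N\ge k^2$.

*Reduction to sources of nearly equal power.* Order the sources by power, breaking ties at random. Cut the order into consecutive blocks of prescribed sizes between $\lceil\eta^2m\rceil$ and $2\lceil\eta^2m\rceil$. Let $\mathcal B$ be the block containing source 1, and let $\ell=|\mathcal B|$.

The waveforms in $\mathcal B$ can be written as $\boldsymbol\Gamma_{\mathcal B}^{1/2}\mathbf Q^H\mathbf C_0$, where $\mathbf C_0$ is standard Gaussian and $\mathbf Q=[\mathbf q_1,\dots,\mathbf q_\ell]$ is an independent Haar unitary matrix. Condition on the block memberships, all sources outside $\mathcal B$, $\mathbf C_0$ and $\mathbf E$. These variables have the same law under both hypotheses. Now $p$ is a polynomial of degree at most $k$ in

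$$\mathbf X=P^{-1/2}\mathbf H_{\mathcal B}\boldsymbol\Gamma_{\mathcal B}^{1/2}\mathbf Q^H.$$

The argument thus covers polynomials that are given a perfect version of power selection for free.

The powers in $\mathcal B$ are conditionally i.i.d. and uniform on an interval. Its length $I\le1$ is a sum of $\ell+1$ uniform spacings, so for integers $t\le\ell$,

$$\mathbb E[I^t\mid\ell]=\zeta^t\prod_{i=1}^t\frac{\ell+i}{D+i}\le\Big(\frac{2\zeta\ell}D\Big)^t.$$

Since $\zeta^2N/D^2\le1/m$ and $\eta^2m\le\ell\le4\eta^2m$, it follows that

$$\vartheta:=\Big(\frac{N^{3/2}}{P\ell}\Big)^{1/2}+I\sqrt{\frac N\ell}\qquad\text{satisfies}\qquad(\mathbb E\vartheta^t)^{1/t}\le5\eta\quad(t\le k).\tag{20}$$

Until the last step, all expectations are conditional.

*One source.* A polynomial has *order* $r$ if it is homogeneous of degree $r$ in its variables and of degree $r$ in their conjugates. Its norm is the least Euclidean norm of a coefficient tensor with $2r$ indices that represents it. This norm is submultiplicative. All generating functions below are formal power series.

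Given its power $\gamma$, the vector $\sqrt{\gamma/P}\,\mathbf h_d$ has cumulant generating function $\sum_{r\ge1}\gamma^r\varphi_r(\boldsymbol\lambda)$, where

$$\varphi_r(\boldsymbol\lambda)=\frac{P^{1-r}}{r!}\int|\boldsymbol\lambda^H\mathbf a(f)|^{2r}df,\qquad\varphi_1(\boldsymbol\lambda)=\|\boldsymbol\lambda\|^2.$$

The extra paths replace $\varphi_1$ by $\varphi_1+\varphi_+$, where $\varphi_+=P^{-1}\sum_i|\boldsymbol\lambda^H\mathbf a(f_i^+)|^2$. We have $\int|\mathbf a(f)^H\mathbf a(0)|^{2r}df\le N^{2r-1}$ and $P\ge\sqrt N$. Therefore

$$I\|\varphi_1\|\le\vartheta\sqrt\ell,\qquad\|\varphi_+\|\le\frac{sN}P\le s\vartheta\sqrt\ell,\qquad\|\varphi_r\|\le P^{1-r}N^{r-1/2}\le(\vartheta\sqrt\ell)^r\quad(r\ge2).\tag{21}$$

Call a series *admissible* if it has no constant term and its order-$r$ part has norm at most $(C\vartheta\sqrt\ell)^r$, with $C$ depending only on $s$. After averaging over $\gamma$, the cumulant generating function is

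$$\sum_{v\ge1}\frac1{v!}\sum_{r_1,\dots,r_v}\operatorname{cum}(\gamma^{r_1},\dots,\gamma^{r_v})\prod_i\varphi_{r_i}=:(\mathbb E\gamma)\|\boldsymbol\lambda\|^2+\Psi(\boldsymbol\lambda).$$

Define $\Psi_+$ in the same way with the extra paths.

For $v\ge2$, cumulants are invariant under shifts, and $\gamma^r$ ranges over an interval of length at most $4^rI$. The moment–cumulant formula thus bounds the displayed cumulant by $v^v\prod_i(4^{r_i}I)$. Also, $v^v/v!\le e^v$, and an integer $r$ has $2^{r-1}$ compositions. By (21), $\Psi$ and $\Psi_+$ are admissible, and hence so is $\chi=e^{\Psi_+-\Psi}-1$. The series $\Psi$ starts at order two.

*The whole block.* Let $R(\boldsymbol\Lambda)$ be the ratio of $\mathbb E_+e^{2\Re\operatorname{tr}\boldsymbol\Lambda^H\mathbf X}$ to $\mathbb Ee^{2\Re\operatorname{tr}\boldsymbol\Lambda^H\mathbf X}$. Write $[\psi]=\sum_{d=1}^\ell\psi(\boldsymbol\Lambda\mathbf q_d)$. The sum $\sum_d\|\boldsymbol\Lambda\mathbf q_d\|^2$ does not depend on $\mathbf Q$, so it cancels. By exchangeability of the columns,

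$$R=1+\frac{\mathbb E_{\mathbf Q}\big([\chi]e^{[\Psi]}\big)}{\ell\,\mathbb E_{\mathbf Q}e^{[\Psi]}}=1+\frac1\ell\sum_{v\ge0}\frac1{v!}\operatorname{cum}\big([\chi],\underbrace{[\Psi],\dots,[\Psi]}_{v}\big).\tag{22}$$

**Lemma 5.** *If $\psi_0,\dots,\psi_v$ have positive orders with sum $j$, and $j^2\le\ell$, then*

$$\big\|\operatorname{cum}([\psi_0],\dots,[\psi_v])\big\|\le2\,j!\,j^{2v}\,\ell^{\,1-j/2}\prod_i\|\psi_i\|.$$

*Proof.* See Appendix F. ∎

**Lemma 6.** *Let $\bar p(\mathbf Z)=\mathbb Ep(\mathbf X+\mathbf Z)$. For $1\le j\le k/2$, the tensor $\partial^j\bar\partial^j\bar p(\mathbf 0)$ of Wirtinger derivatives has Euclidean norm at most $k^{3j}\sqrt{\operatorname{Var}p}$.*

*Proof.* See Appendix G. ∎

In the order-$j$ part $R_j$ of (22), we have $v\le j/2$. Summing Lemma 5 over the compositions of $j$ gives $\|R_j\|\le(Ck^2\vartheta)^j$ for $j\le k/2$.

Substitute $\partial$ for $\overline{\boldsymbol\Lambda}$ and $\bar\partial$ for $\boldsymbol\Lambda$. By Taylor's formula, the moment generating function of $\mathbf X$ becomes the operator $p\mapsto\bar p$. Hence $\mathbb E_+p=(R(\partial,\bar\partial)\bar p)(\mathbf 0)$, and Lemma 6 gives

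$$|\mathbb E_+p-\mathbb Ep|\le\sum_{1\le j\le k/2}(Ck^5\vartheta)^j\sqrt{\operatorname{Var}p}.$$

Finally, average over the conditioning. Use the Cauchy–Schwarz inequality, (20), and the fact that the mean conditional variance is at most the variance. The resulting factor is at most $\sum_{j\ge1}(5Ck^5\eta)^j=O(N^{-\delta/8})$. ∎

## IV. Conclusion

For a random multipath scene, we located the boundary between polynomial-time attainment of the coherent CRB and low-degree hardness, up to arbitrarily small powers of $N$. It depends on the number of paths carried by sources whose powers the array cannot tell apart. Equal powers allow about $N^{3/2}$ paths, and a 3 dB spread allows up to about $N^{7/4}$. The CRB shows neither limit.

The results are asymptotic, and the estimator was designed for analysis and has not been tested numerically. Practical versions, and the threshold for fewer than $N$ snapshots, remain open.

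## Appendix A: Proof of Proposition 1

If $K\ge N$, the steering matrix $\mathbf A$ has rank $N$, so $\rho_{11}\mathbf a'(f_{11})=\mathbf A\mathbf t$ for some $\mathbf t$. Perturbing the source matrix along $\mathbf t\mathbf c_1^T$ does not increase its rank. The distance in (3) is therefore zero in the general and low-rank models.

Clearly $\text{CRB-C}\ge\mathrm{CRB}_0$. For the reverse bound, multiply on the right by $\mathbf v=\mathbf C^\dagger\mathbf e_1$, which satisfies $\|\mathbf v\|\|\mathbf c_1\|\to1$ in probability. This maps the derivative in (3) to $\rho_{11}\mathbf a'(f_{11})$. It maps $\mathcal T$ into $\mathbb C\mathbf a(f_{11})+\mathcal S$, where

$$\mathcal S=\operatorname{span}\{\mathbf a(f_{1p}),\mathbf a'(f_{1p}),\mathbf h_d:\ p\ge2,\ d\ge2\}.$$

The space $\mathcal S$ is independent of $f_{11}$ and has dimension $o_P(N)$. Moreover, $\mathbb E\mathbf a\mathbf a^H=\mathbf I$ and $\mathbb E\mathbf a'\mathbf a'^H\preceq(2\pi N)^2\mathbf I$. By Markov's inequality, the normalized vectors $\mathbf a(f_{11})$ and $\mathbf a'(f_{11})$ have projections $o_P(1)$ on $\mathcal S$. The angle between them is bounded away from zero. Hence

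$$\operatorname{dist}^2(\mathbf a',\mathbb C\mathbf a+\mathcal S)=(1-o_P(1))\operatorname{dist}^2(\mathbf a',\mathbb C\mathbf a)=(1-o_P(1))\,\pi^2N(N^2-1)/3.$$

The squared distance in (3) is at least this quantity times $|\rho_{11}|^2/\|\mathbf v\|^2$. ∎

## Appendix B: Proof of Lemma 1

At a training frequency $f$, retain only the paths within $\Delta$ of $f$, and let $\nu_d=P^{-1}\sum|W(f_{dp}-f)|^2$ over these paths. The neighborhoods are disjoint, so the truncated signals are independent. Campbell's formula and the bounds on $W$ give (16). Each source has a Poisson number of retained paths with mean $2P\Delta\le1$, which is at most $\log N$ w.o.p.

Given the paths, the true training beams are jointly Gaussian. W.o.p. their mean differs negligibly from the truncated mean. By Parseval's identity, $\mathbf u(f)^H\mathbf u(f')$ and its derivatives are negligible for $|f-f'|\ge2\Delta$. The joint covariance therefore differs negligibly from $\omega\mathbf I$. Since the dimension and $1/\omega$ are polynomially bounded, the two Gaussian laws have negligible Kullback–Leibler divergence. We couple them maximally.

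Let $\boldsymbol\Pi$ project onto the span of the training vectors $\mathbf u(f)$. The coupling does not involve $(\mathbf I-\boldsymbol\Pi)\mathbf E$. The truncated signals do not involve paths within $1/50$ of $J$. Resample $\boldsymbol\Pi\mathbf E$ independently. For sources other than $d$, also resample the paths farther than $1/50$ from $J$. The resulting process has the stated law and independence, and the same decay bounds show that the change on $J$ is negligible. ∎

## Appendix C: Proof of Lemma 2

Write the first batch as $\mathbf F_0\mathbf X_0+\mathbf N_0$. Its $(D+1)$th singular value is at most $\|\mathbf N_0\|$, so

$$\|(\mathbf I-\mathbf V\mathbf V^H)\mathbf F_0\mathbf X_0\|\le2\|\mathbf N_0\|\prec\sqrt{\omega L}\le\sqrt D.$$

By (5) and (18), $\mathbf X_0\mathbf X_0^H\succeq(n/2)\mathbf I$ w.o.p. Consequently,

$$\|\mathbf F_0^H\mathbf F_0-\mathbf F^H\mathbf F\|=\|\mathbf V\mathbf F-\mathbf F_0\|^2\prec D/N.\tag{23}$$

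The trace bound is trivial if $\bar m=D$. Otherwise, the $\Omega_d$ are independent, lie in $[0,1]$, and have mean $O(b\zeta^{-1}\log N)$. Thus $\operatorname{tr}\boldsymbol\Omega\prec\bar m$.

Put $\mathbf W_1=\hat{\mathbf S}-\mathbf I$ and $\mathbf W_2=\mathbf F^H\mathbf F-\boldsymbol\Gamma$. The matrix $\hat{\mathbf S}$ is a sample covariance of $\tilde{\mathbf x}$, with mean $\mathbf I+O(\omega)$. The matrix $\mathbf F_0^H\mathbf F_0$ is a sample covariance of $L\ge N$ Gaussian vectors, with mean $\boldsymbol\Gamma$. Apply (5) with and without the weights $\boldsymbol\Omega^{1/2}$, using (18) and (23). For $i=1,2$, this gives

$$\|\mathbf W_i\|\prec\sqrt{D/N},\qquad\|\boldsymbol\Omega^{1/2}\mathbf W_i\boldsymbol\Omega^{1/2}\|\prec\sqrt{\bar m/N}+D/N\le2b\eta.\tag{24}$$

This proves the first assertion.

Let $z=\lambda+ib$, and write $\operatorname{Im}\mathbf M=(\mathbf M-\mathbf M^H)/(2i)$. Then

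$$(\boldsymbol\Phi_\lambda\mathbf F)^H\boldsymbol\Phi_\lambda\mathbf F=b\operatorname{Im}\big[\mathbf F^H(\hat{\boldsymbol\Sigma}^2-z\hat{\boldsymbol\Sigma})^{-1}\mathbf F\big]=b\operatorname{Im}\mathbf K^{-1},$$

where

$$\mathbf K=\hat{\mathbf S}\mathbf F^H\mathbf F\hat{\mathbf S}-z\hat{\mathbf S}=\boldsymbol\Gamma-z\mathbf I+\mathbf W_2+\mathbf W_1\boldsymbol\Gamma+\boldsymbol\Gamma\mathbf W_1-z\mathbf W_1+O_\prec(D/N).$$

The matrix $\mathbf U_0=b^{-1}\boldsymbol\Omega(\boldsymbol\Gamma-z\mathbf I)$ is diagonal and unitary, and $\operatorname{Im}\mathbf U_0^{-1}=\boldsymbol\Omega$. By (24) and (15), $b^{-1}\boldsymbol\Omega^{1/2}\mathbf K\boldsymbol\Omega^{1/2}=\mathbf U_0+O_\prec(\eta)$. Inverting and taking imaginary parts gives $\mathbf B^H\mathbf B=\boldsymbol\Omega+O_\prec(\eta)$. ∎

## Appendix D: Proof of Lemma 3

*Quadratic forms.* For Hermitian $\mathbf M$, define

$$\|\mathbf M\|_\star=\|\mathbf M\|_F+\sqrt\kappa\,\|\operatorname{diag}\mathbf M\|+\sqrt\kappa\max_d\|\mathbf M\mathbf e_d\|+\kappa\max_{d,e}|M_{de}|.$$

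We claim that

$$\tilde{\mathbf x}^H\mathbf M\tilde{\mathbf x}-\mathbb E\,\tilde{\mathbf x}^H\mathbf M\tilde{\mathbf x}\prec\|\mathbf M\|_\star.\tag{25}$$

Given $\boldsymbol\nu$, the conditional mean deviates from the mean by $\sum_d(\nu_d-1)M_{dd}$, which (17) controls. The remaining Gaussian fluctuation is $O_\prec$ of the square root of

$$\sum_{d,e}(\nu_d+1)(\nu_e+1)|M_{de}|^2.$$

The diagonal terms sum to $O_\prec(\|\mathbf M\|_\star^2)$, by $\nu_d\prec\kappa$ and (17). Each pair $d\ne e$ is separated by one of the $O(\log D)$ bipartitions defined by binary digits. The two sides of a bipartition are independent. Applying (17) to one side and then the other bounds the corresponding sum by

$$O_\prec\big(\|\mathbf M\|_F^2+\kappa\max_d\|\mathbf M\mathbf e_d\|^2+\kappa^2\max_{d,e}|M_{de}|^2\big).$$

This proves (25). It also holds for $\mathbf x_\Omega=\boldsymbol\Omega^{1/2}\tilde{\mathbf x}$, since $\|\cdot\|_\star$ is monotone in the moduli of the entries.

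*One iteration.* By Lemma 2, $\mathbf y=\mathbf B\mathbf x_\Omega$. Put $\mathbf G=\mathbf B^H\mathbf B$ and $\mathbf A_k=\mathbf B^H\mathbf M_k\mathbf B$. Form $\mathbf Z$ and $\mathbf Z'$ as in (13), but from $\mathbf x_\Omega$, whose covariance we call $\mathbf S$. The Gaussian fourth-moment formula, applied given $\boldsymbol\nu$, yields

$$\mathbb E\operatorname{tr}(\mathbf M\mathbf Z)\mathbf Z=2\mathbf S\mathbf M\mathbf S+2\kappa\boldsymbol\Omega^2\operatorname{Diag}\mathbf M,\qquad\mathbb E\operatorname{tr}(\mathbf M\mathbf Z')\mathbf Z'=2\mathbf S\mathbf M\mathbf S.$$

Hence, with a centered sampling error $\mathbf R_k$,

$$\mathbf M_{k+1}=\mathbf B(\boldsymbol\Omega^2\operatorname{Diag}\mathbf A_k+\mathbf R_k)\mathbf B^H,\qquad\mathbf A_{k+1}=\mathbf G(\boldsymbol\Omega^2\operatorname{Diag}\mathbf A_k+\mathbf R_k)\mathbf G.\tag{26}$$

Let $a_k=\|\mathbf A_k\|_\star$. By (25), $\operatorname{tr}(\mathbf A_k\mathbf Z)\prec a_k$. The same bound holds for $\mathbf Z'$, by the bilinear part of the proof of (25). Also $\|\mathbf x_\Omega\|^2\prec\bar m$ by (18).

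Apply (5) to the matrices, to their vectorizations, and to bilinear forms in fixed vectors $\mathbf t,\mathbf t'$. We obtain

$$\|\mathbf R_k\|\prec\frac{a_k}\kappa\sqrt{\frac{\bar m}N},\qquad\|\mathbf R_k\|_F\prec\frac{a_k\bar m}{\kappa\sqrt N},\qquad|\mathbf t^H\mathbf R_k\mathbf t'|\prec\frac{a_k\|\boldsymbol\Omega^{1/2}\mathbf t\|\|\boldsymbol\Omega^{1/2}\mathbf t'\|}{\sqrt{\kappa N}}.\tag{27}$$

Since $\|\mathbf G\|\le2$ w.o.p., we have $\sum_d\|\boldsymbol\Omega^{1/2}\mathbf G\mathbf e_d\|^4\lesssim\operatorname{tr}\boldsymbol\Omega\prec\bar m$. Thus (27) and (15) give

$$\|\mathbf G\mathbf R_k\mathbf G\|_\star\prec\eta a_k,\qquad\|\operatorname{Diag}(\mathbf G\mathbf R_k\mathbf G)\|_\star\prec a_k\sqrt{\bar m/N}.$$

Put $a_k'=\|\operatorname{Diag}\mathbf A_k\|_\star$. The bound $\|\mathbf M\|_\star\lesssim\sqrt\kappa\|\mathbf M\|_F+\kappa\|\mathbf M\|$ shows that the first term of $\mathbf A_{k+1}$ in (26) has $\star$-norm $O(a_k')$. Therefore

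$$a_{k+1}\prec a_k'+\eta a_k,\qquad a_{k+1}'\prec a_k'+a_k\sqrt{\bar m/N}.\tag{28}$$

*All iterations.* Let $\mathbf x$ now belong to the starting beam, so that $\mathbf A_0=\mathbf G\mathbf x_\Omega\mathbf x_\Omega^H\mathbf G/\kappa$. By (18), $\|\mathbf G\mathbf x_\Omega\|^2\prec\bar m$ and $\|\mathbf G\mathbf x_\Omega\|_\infty^2\prec\kappa$. These bounds start an induction with (28). Using $\bar m/\kappa\lesssim\sqrt N$, it gives

$$a_k'\prec\sqrt{\bar m}+\kappa,\qquad a_k\prec\sqrt{\bar m}+\kappa+\eta^k\bar m/\kappa.$$

By (27) and (15), every entry of $\mathbf G\mathbf R_k\mathbf G$ is $O_\prec(\eta)$. Since $\eta^{T-1}\le N^{-1/2}$, we also have $\|\mathbf R_{T-1}\|\prec\eta$.

Lemma 2 and (18) give $(\mathbf G\mathbf x_\Omega)_d=\Omega_d^{3/2}x_d+O_\prec(\eta\sqrt\kappa)$. By (26), it follows that

$$(\mathbf A_k)_{dd}=\Omega_d^{4k+3}|x_d|^2/\kappa+O_\prec(\eta).$$

Write $\mathbf B=\mathbf U\mathbf G^{1/2}$ with $\mathbf U$ unitary, and use $\|\mathbf G^{1/2}-\boldsymbol\Omega^{1/2}\|\le\|\mathbf G-\boldsymbol\Omega\|^{1/2}$. In spectral norm,

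$$\mathbf U^H\mathbf M_T\mathbf U=\sum_d\frac{\Omega_d^{4T+2}|x_d|^2}\kappa\,\mathbf e_d\mathbf e_d^T+O_\prec(\eta^{1/2}).\tag{29}$$

*A start with a spectral gap.* By (16) and $PD\ge2N$, the event $\max_d|x_d|^2\ge N/(4P)$ has probability bounded below. W.o.p., $|x_d|^2\le\nu_d\log^2N$ for all $d$. So, with probability bounded below, the maximizing index $d^*$ satisfies $\nu_{d^*}\ge N/(4P\log^2N)$.

Given $\boldsymbol\nu$ and $d^*$, the lead of $|x_{d^*}|^2$ over the runner-up is exponential with mean $\nu_{d^*}$, by memorylessness. By symmetry, any prescribed $d$ leads by at least $N/(4P\log^2N)$ with probability at least $c/D$, for a constant $c>0$. As $n/D\ge N^{\delta/2}$, the third batch contains such a start for every $d$, w.o.p.

Choose $\lambda$ within $b\eta$ of $\gamma_d$. Then $\Omega_d\ge1-\eta^2$, while all weights are at most one. The diagonal matrix in (29) therefore has its largest entry at $d$, with a gap of order at least $\log^{-2}N$. Up to a phase, the top eigenvector of $\mathbf M_T$ is $\mathbf U\mathbf e_d+O_\prec(\eta^{1/2})$. Multiplying by $\boldsymbol\Omega^{1/2}\mathbf B^H$ gives the gain $\mathbf e_d+O_\prec(\eta^{1/2})$, and the normalization preserves this estimate. ∎

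## Appendix E: Proof of Lemma 4

Write $\epsilon=\epsilon_k$, $\tau=\epsilon\sqrt\kappa\log^2N$ and $\theta=2P\Delta\prec1/\kappa$. Put $t=\tilde{\mathbf x}^H\mathbf g$ and $t_\tau=t\,\mathbb 1\{|t|\le\tau\}$. The update is

$$\mathbf g'=\mathbf g-\hat{\mathbf S}^{-1}\operatorname{avg}(\tilde{\mathbf x}t_\tau).$$

The residual $r=t-\alpha\bar x_d=\mathbf x^H\boldsymbol\xi+\mathbf n^H\mathbf g$ has variance $O(\epsilon^2)$. Given $\boldsymbol\nu$, it is Gaussian, with variance $O(\epsilon^2\kappa\log N)$ w.o.p. Hence $|r|\le\tau$ w.o.p., and on that event $|t_\tau-r|\le2\tau\,\mathbb 1\{x_d\ne0\}$.

The vector $\tilde{\mathbf x}-x_d\mathbf e_d$ is independent of $x_d$ and has bounded covariance. Up to negligible terms, we therefore have

$$\mathbb E\tilde{\mathbf x}r=\boldsymbol\xi+O(\omega),\qquad|\mathbb Ex_d(t_\tau-r)|\le2\tau\sqrt\theta\prec\epsilon,$$

$$\|\mathbb E(\tilde{\mathbf x}-x_d\mathbf e_d)(t_\tau-r)\|\lesssim\tau\theta\prec\eta\epsilon.$$

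Also $\omega\le\eta\epsilon$ and $\mathbb E|t_\tau|^2\lesssim\epsilon^2+\tau^2\theta\prec\epsilon^2$. By (5) and (18), the sampling error of the average is $O_\prec(\epsilon\sqrt{D/N}+\tau\sqrt D/N)=O_\prec(\eta\epsilon)$.

The average thus equals $\boldsymbol\xi+O_\prec(\epsilon)\mathbf e_d+O_\prec(\eta\epsilon)$. Replacing $\hat{\mathbf S}^{-1}$ by $\mathbf I$ costs another $O_\prec(\eta\epsilon)$, which proves the lemma. ∎

## Appendix F: Proof of Lemma 5

We use the connected expansion of Haar cumulants, a principle that goes back to Collins [21]. Regard $\psi_i$ as a vertex with one slot for each unit of its order, so that there are $j$ slots in total.

Apply (7) to $\mathbb E\prod_i[\psi_i]$. Let $c$ be the number of components of the graph that $\varsigma$ induces on the vertices. The sum over column indices gives $\ell^c$. The sum over row indices gives a polynomial in $\boldsymbol\Lambda$. Up to a permutation of indices, its coefficient tensor is the product of those of the $\psi_i$ and $j$ copies of $\mathbf I_\ell$. Its norm is therefore at most $\ell^{j/2}\prod_i\|\psi_i\|$.

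Now add to the graph the edges induced by $\tau_1,\dots,\tau_t$. Each term factorizes over the components of the enlarged graph. Monotone sequences on disjoint sets of slots merge into a monotone sequence in exactly one way. By the moment–cumulant formula, the joint cumulant is thus the sum of the terms whose enlarged graph is connected.

Connectedness requires $t\ge c-1$. There are at most $(j^2/2)^t$ sequences of length $t$, and $c-1\le v$. For each of the $j!$ choices of $\varsigma$, the total scalar weight is at most

$$\sum_{t\ge c-1}(j^2/2)^t\,\ell^{\,c-j-t}\le2j^{2v}\ell^{\,1-j}.$$

Multiplying these bounds proves the lemma. ∎

## Appendix G: Proof of Lemma 6

Let $g(\rho,\bar\rho)$ be a polynomial of degree at most $k$, with $\rho\sim\mathcal{CN}(0,1)$. Its coefficient of $\rho$ depends only on its projection onto the orthonormal Laguerre functions $\rho L_i^{(1)}(|\rho|^2)/\sqrt{i+1}$, $2i+1\le k$. These have linear coefficients $\sqrt{i+1}$. So the coefficient of $\rho$ has modulus at most $k(\mathbb E|g|^2)^{1/2}$, and the same holds for $\bar\rho$. Taking tensor products, extraction of the coefficient of $\rho_1\cdots\rho_j\bar\rho_{j+1}\cdots\bar\rho_{2j}$ has norm at most $k^{2j}$.

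Condition further on $\mathbf Q$ and the powers, and let $\bar p_0$ be the corresponding conditional version of $\bar p$. The paths form a Poisson process of points $(d,f,\rho)$ with rate $P$ for each $d$. Adding a point adds $\rho\sqrt{\gamma_d/P}\,\mathbf a(f)\mathbf q_d^H$ to $\mathbf X$.

Consider the term $t=2j$ of (6). In the expected iterated increment, the coefficient specified above is $\partial^j\bar\partial^j\bar p_0(\mathbf 0)$ evaluated in the $2j$ directions $\sqrt{\gamma_{d_i}/P}\,\mathbf a(f_i)\mathbf q_{d_i}^H$. We have $\gamma_d\ge1$ and

$$\sum_d\int|\mathbf a(f)^H\mathbf Z\mathbf q_d|^2df=\|\mathbf Z\|_F^2\quad\text{for every }\mathbf Z.$$

The factors of $P$ cancel against the intensity. Summing over the $d_i$ and integrating over the $f_i$ therefore gives

$$\|\partial^j\bar\partial^j\bar p_0(\mathbf 0)\|^2\le(2j)!\,k^{4j}\operatorname{Var}(p\mid\mathbf Q,\boldsymbol\Gamma).$$

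Jensen's inequality removes the extra conditioning, and $(2j)!\le k^{2j}$. ∎

## References

[1] W. Zheng and Z. Yang, "Deterministic Cramér–Rao bounds for coherent direction-of-arrival estimation: Rank information versus coherence structure," arXiv:2608.22250, 2026.

[2] P. Stoica and A. Nehorai, "MUSIC, maximum likelihood, and Cramér–Rao bound," *IEEE Trans. Acoust., Speech, Signal Process.*, 1989.

[3] P. Stoica, B. Ottersten, M. Viberg, and R. L. Moses, "Maximum likelihood array processing for stochastic coherent sources," *IEEE Trans. Signal Process.*, 1996.

[4] Y.-H. Choi, "Maximum likelihood estimation for angles of arrival of coherent signals using a coherency profile," *IEEE Trans. Signal Process.*, 2000.

[5] T.-J. Shan, M. Wax, and T. Kailath, "On spatial smoothing for direction-of-arrival estimation of coherent signals," *IEEE Trans. Acoust., Speech, Signal Process.*, 1985.

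[6] Z. Yang, P. Stoica, and J. Tang, "Source resolvability of spatial-smoothing-based subspace methods: A Hadamard product perspective," *IEEE Trans. Signal Process.*, 2019.

[7] N. Yuen and B. Friedlander, "DOA estimation in multipath: An approach using fourth-order cumulants," *IEEE Trans. Signal Process.*, 1997.

[8] J. Zhang, X. Yuan, and Y.-J. A. Zhang, "Blind signal detection in massive MIMO: Exploiting the channel sparsity," *IEEE Trans. Commun.*, 2018.

[9] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *Proc. COLT*, 2012.

[10] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156, 2023.

[11] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081, 2021.

[12] R. R. Müller, L. Cottatellucci, and M. Vehkaperä, "Blind pilot decontamination," *IEEE J. Sel. Topics Signal Process.*, 2014.

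[13] Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, and V. D. Calhoun, "From quadratic to linear sample complexity in multi-environment independent component analysis," arXiv:2611.06228, 2026.

[14] J.-F. Cardoso and A. Souloumiac, "Blind beamforming for non-Gaussian signals," *IEE Proc. F*, 1993.

[15] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," arXiv:1706.08672, 2017.

[16] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

[17] C. Rush, F. Skerman, A. S. Wein, and D. Yang, "Is it easier to count communities than find them?" in *Proc. ITCS*, 2023.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[19] G. Last and M. D. Penrose, "Poisson process Fock space representation, chaos expansion and covariance inequalities," *Probab. Theory Related Fields*, 2011.

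[20] B. Collins, S. Matsumoto, and J. Novak, "The Weingarten calculus," arXiv:2109.14890, 2021.

[21] B. Collins, "Moments and cumulants of polynomial random variables on unitary groups, the Itzykson–Zuber integral, and free probability," *Int. Math. Res. Not.*, 2003.

[22] M. Wax and I. Ziskind, "On unique localization of multiple sources by passive sensor arrays," *IEEE Trans. Acoust., Speech, Signal Process.*, 1989.
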